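# Reinforcement Learning in Finite MDPs: PAC Bounds That Count Only the Heuristic's Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sample complexity of exploration in finite discounted Markov Decision Processes (MDPs) when the learner is given an admissible heuristic. The heuristic may be a table of action values, as in the PAC-MDP theorems of Strehl, Li and Littman (2009), or an optimistic simulator. Suppose it is wrong at $N$ state-action pairs, whose number and location are unknown. For $\varepsilon\le1$, we give an efficient algorithm with sample complexity $\tilde O(N/(\varepsilon^2(1-\gamma)^3))$. The numbers of states and actions enter only through logarithms, even when transitions are dense and the errors of the simulator affect the value of every state. A lower bound shows that this rate is optimal up to logarithmic factors, and that a logarithm of the number of states is unavoidable.

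**Keywords:** reinforcement learning, Markov decision processes, PAC-MDP, admissible heuristics, sample complexity

## 1. Introduction

A reinforcement-learning agent must find out how its environment works while it is being judged on its behavior there. The PAC-MDP framework measures the cost of doing so by the number of timesteps on which the agent is not near-optimal. Strehl, Li and Littman (2009) showed that this cost falls when the agent starts with an admissible heuristic, that is, an upper bound on the optimal action values. The purpose of this paper is to find out how far it can fall. We show that the agent need only pay for the places where the heuristic is wrong, and we determine the price of each. The result extends to heuristics given as approximate models, whose errors can be far fewer than those of the corresponding table.

The rest of this section states the results, defines the problem and discusses earlier work. Section 2 describes the algorithm. Section 3 proves the upper bound and Section 4 the lower bound.

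### 1.1 Main Results

Let $S$ and $A$ be the numbers of states and actions, $H=1/(1-\gamma)$ the effective horizon, and $B=V_{\max}\in[1,H]$ a known bound on the values. For an admissible table $U\le B$, Theorems 11 and 16 of Strehl et al. (2009) bound the sample complexity of R-MAX and Delayed Q-learning by

$$\tilde O\left(\frac{S\,|\{(s,a):U(s,a)\ge V^*(s)-\varepsilon\}|\,H^3B^3}{\varepsilon^3}\right)
\quad\text{and}\quad
\tilde O\left(\frac{H^4B^3\sum_{s,a}[U(s,a)-V^*(s)]_+}{\varepsilon^4}\right).\tag{1}$$

Here $[x]_+=\max(x,0)$, and $\tilde O$ hides logarithmic factors. Our main result (Theorem 7) is that a new algorithm, Delayed Capping, has sample complexity

$$\tilde O\left(\frac{NHB^2}{\varepsilon^2}\left(1+\sqrt{\varepsilon H/B}\right)\right)\tag{2}$$

for every $\varepsilon\le B$, where $N$ is the number of *misleading* pairs (Definition 2; read $N$ as 1 if there are none). The algorithm is not told $N$. Three cases show what the bound says.

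*A table of values.* Here $N$ counts the pairs that satisfy both $U(s,a)\ge V^*(s)$ and $U(s,a)>Q^*(s,a)+\varepsilon/(128H)$. The set in the R-MAX bound contains all these pairs and always has at least $S$ elements, whereas $N$ may be constant. Even when the two counts agree, (2) is smaller by a factor of at least $SH^{3/2}B/\varepsilon$, up to logarithms. The second bound in (1) charges at least $H^3B^3/\varepsilon^3$ for each pair with $U(s,a)\ge V^*(s)+\varepsilon/H$, and ours never charges more than $\tilde O(H^{3/2}B^2/\varepsilon^2)$ for a pair.¹

*An optimistic simulator.* Here $N$ is at most the number of pairs whose simulated dynamics are wrong. One overlooked hazard near a goal can make the simulator's value table wrong at every state that leads to the goal. It still contributes only 1 to $N$.

*No information.* With $U\equiv B=H$ we have $N\le SA$, so (2) is $\tilde O(SAH^3/\varepsilon^2)$ for all $\varepsilon\le1$.

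We also prove the lower bound (Theorem 11)

$$\Omega\left(\frac{NHB^2}{\varepsilon^2}\ln\frac SN\right).\tag{3}$$

Thus (2) is optimal up to logarithmic factors when $\varepsilon\le B/H$, which for $B=H$ is the range $\varepsilon\le1$. For coarser accuracies we leave a gap of $\sqrt{\varepsilon H/B}$.

> ¹ Misleading pairs with $U(s,a)$ closer to $V^*(s)$ cannot be free, so the second bound in (1) needs an additive term for them. Take one state, two actions with rewards 0 and 1, and $U\equiv H=V^*$. The sum in (1) vanishes, yet for $\varepsilon<1$ the first step is a mistake under one of the two labelings of the actions.

### 1.2 Markov Decision Processes

An MDP has a finite state set $\mathcal S$, a finite action set and a discount factor $\gamma\in[0,1)$. Executing a pair $z=(s,a)$ produces a reward $r\in[0,1]$ and a next state $s'$, drawn from an unknown distribution that depends only on $z$. We write $\mathbf E_z$ and $\mathrm{Var}_z$ for mean and variance under this distribution. For a function $V$ on states, let

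$$P_zV=\mathbf E_z[V(s')],\qquad \mathrm{Var}_z(V)=\mathrm{Var}_z(V(s')),\qquad \mathcal T_zV=\mathbf E_z[r+\gamma V(s')].$$

The optimal values satisfy $Q^*(z)=\mathcal T_zV^*$ and $V^*(s)=\max_aQ^*(s,a)$. We also put $\sigma^2(z)=\mathrm{Var}_z(r+\gamma V^*(s'))$. Inequalities between functions hold pointwise.

The agent follows one infinite trajectory from an arbitrary state, without resets. The pair executed at time $t$ is $z_t=(s_t,a_t)$, and $\mathbf E_t$ denotes expectation given the history up to and including $s_t$.

It is convenient to generate the trajectory from *tapes*. Each pair has its own sequence of independent samples $(r,s')$, the sequences are mutually independent, and the $k$th execution of a pair reads the $k$th entry of its tape. This does not change the law of the trajectory.

### 1.3 Admissible Heuristics

The agent knows a number $B\in[1,H]$ with $V^*\le B$. Its other prior knowledge is a guess at the backups $\mathcal T_z$.

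**Definition 1** *A **heuristic** assigns to each pair $z$ a nondecreasing map $F_z:[0,B]^{\mathcal S}\to[0,\infty)$ with $|F_z(V)-F_z(V')|\le\gamma\|V-V'\|_\infty$. It is **admissible** if every state $s$ has an optimal action $a$ with $F_{s,a}(V^*)\ge V^*(s)$.*

A table $U\ge Q^*$ is the special case $F_z(V)=U(z)$. A simulator with mean rewards $\tilde R$ and transitions $\tilde P$ gives $F_z(V)=\tilde R(z)+\gamma\tilde P_zV$. It is admissible, for example, if reality differs from it only by paying less at some pairs and by sometimes crashing into a state of value zero.

**Definition 2** *A pair $z=(s,a)$ is **accurate** if $F_z(V)\le\mathcal T_zV+\varepsilon/(128H)$ whenever $V^*\le V\le B$. It is **pruned** if $F_z(B\mathbf 1)<V^*(s)$. It is **misleading** if it is neither accurate nor pruned. The set of misleading pairs is $\mathcal N$, and $N=|\mathcal N|$.*

These classes are fixed by the MDP and the heuristic, and the agent does not know them.

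### 1.4 PAC-MDP Model

An algorithm $\mathcal A$ receives $S,A,\gamma,B$, the heuristic, an accuracy $\varepsilon\in(0,B]$ and a confidence parameter $\delta\in(0,1)$. As in Strehl et al. (2009), it maps histories to actions deterministically. Its value at time $t$ is $V^{\mathcal A_t}(s_t)=\mathbf E_t\sum_{j\ge0}\gamma^jr_{t+j}$.

**Definition 3** *(Kakade, 2003) Timestep $t$ is a **mistake** if $V^{\mathcal A_t}(s_t)<V^*(s_t)-\varepsilon$. The **sample complexity** of a run is its total number of mistakes.*

Some authors replace $V^{\mathcal A_t}$ by the value $V^{\pi_t}$ of the current stationary policy. Our upper bound holds under both conventions.

### 1.5 Related Work

R-MAX is due to Brafman and Tennenholtz (2002), and Delayed Q-learning to Strehl et al. (2006). Without a heuristic, their bounds have been improved several times. Szita and Szepesvári (2010) obtained $\tilde O(SAH^6/\varepsilon^2)$. Lattimore and Hutter (2012) proved a lower bound of order $SAH^3/\varepsilon^2$. They matched it when each pair has two successors, and obtained $\tilde O(S^2AH^3/\varepsilon^2)$ in general. Zhang, Zhou and Ji (2021) obtained $\tilde O(SAH^{5.5}/\varepsilon^2)$, and the optimal rate for $\varepsilon\le1/\mathrm{poly}(S,A,H)$. The recent regret bounds of Zamir, Zurek and Chen (2026) have an optimal leading term and, for dense transitions, a lower-order term proportional to $S^2A$. All these bounds grow at least linearly with $SA$.

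The closest work on approximate models is that of Jiang (2018), for episodic problems. He showed that a model wrong at a single unknown pair can be useless, so some condition such as admissibility is needed. Under additional conditions he gave polynomial guarantees independent of the size of the state-action space. Our bound is linear in the number of errors, has the optimal rate in $\varepsilon$ and $H$, and needs no resets. Mann and Choe (2012) observed, for tables, that optimism is needed at only one good action per state.

Several ingredients of our proofs come from earlier work:

- Accepting only substantial decreases of a value is the rule of Delayed Q-learning.
- Optimism through an exponential utility appears in O'Donoghue (2021).
- Bounds on total variance go back to Sobel (1982) and were used for PAC analysis by Azar et al. (2012) and Lattimore and Hutter (2012).
- Separating $V^*$ from $V_t-V^*$, and using a monotone optimistic backup, follow Azar et al. (2017) and Zhang, Ji and Du (2021).
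- Our union bounds over update schedules are related to the "profiles" of Zhang, Chen, Lee and Du (2024) and to description-length arguments in adaptive data analysis (Dwork et al., 2015). Lemma 10 also uses chaining (Dudley, 1967).

## 2. The Algorithm

Delayed Capping plans with the heuristic and overrules it only where the data contradict it. It keeps a *cap* $c(z)\in[0,B]$ on each action value. Caps start at $B$ and only decrease.

The algorithm uses the following parameters. Let $p$ be the least integer with $4^{-p}B\le\varepsilon/(32H)$, and set

$$\varepsilon_1=4^{-p}B,\qquad \lambda=\frac{\varepsilon}{96B^2},\qquad W=SA\,4^p.$$

Thus $\varepsilon/(128H)<\varepsilon_1\le\varepsilon/(32H)$ and $\lambda\le1/(96B)$. For a positive integer $J$, put

$$K=SA(W+1)^{J+1},\qquad L=\ln\frac{6K^2}{\delta},\qquad \kappa=\frac{6L}{\lambda}+48(p+1)2^pB\ln(SA+1).$$

Fix the least $J$ for which $2^J\varepsilon_1\ge SA\kappa$. It exists because $\kappa$ is affine in $J$. Writing $\Lambda=\ln\big(\frac{SAHB}{\varepsilon}\ln\frac6\delta\big)$, we have

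$$p,\,J=O(\Lambda),\qquad L=O(\Lambda^2+\ln(1/\delta)),\qquad 2^p=O(\sqrt{HB/\varepsilon}).\tag{4}$$

### 2.1 Planning with Caps

Given caps $c$, start from $Q^0\equiv B$ and iterate

$$V^k(s)=\max_aQ^k(s,a),\qquad Q^{k+1}(z)=\min\{c(z),F_z(V^k)\}.$$

Let $Q[c]$ and $V[c]$ be the iterates with index $k_0=\lceil H\ln(B/\varepsilon_1)\rceil$. Both take values in $[0,B]$.

**Proposition 4** *For an admissible heuristic, the following hold.*

*(a) $Q[c](z)\le\min\{c(z),\,F_z(B\mathbf 1),\,F_z(V[c])+\varepsilon_1\}$.*

*(b) If $c\le c'\le c+\Delta$, then $V[c]\le V[c']\le V[c]+\Delta$.*

*(c) If $c\ge Q^*$, then $V[c]\ge V^*$.*

**Proof** The first two bounds in (a) are immediate. The iteration is a $\gamma$-contraction, so $\|Q^{k_0+1}-Q^{k_0}\|_\infty\le\gamma^{k_0}B\le\varepsilon_1$, which gives the third. Part (b) follows by induction on $k$ from monotonicity and the Lipschitz property. For (c), note that $V^0\ge V^*$. If $V^k\ge V^*$ and $a$ is the optimal action from Definition 1, then $Q^{k+1}(s,a)\ge\min\{Q^*(s,a),F_{s,a}(V^*)\}=V^*(s)$. ■

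### 2.2 The Update Rule

Let $\hat{\mathbf E}_{z,n}$ denote the average over the first $n$ samples of $z$. The optimistic empirical backup is

$$G_{z,n}(V)=\frac1\lambda\ln\hat{\mathbf E}_{z,n}\,e^{\lambda(r+\gamma V(s'))}+\frac{4L}{\lambda n}.$$

It is nonnegative and nondecreasing in $V$. Each pair has a working sample size $n(z)\in\{0,1,2,4,\dots,2^J\}$. We call $z$ *overvalued* if

$$n(z)\ge1\quad\text{and}\quad G_{z,n(z)}(V[c])<Q[c](z)-2\varepsilon_1.\tag{5}$$

Ties among actions and choices among pairs are resolved by a fixed order.

**Algorithm 1** Delayed Capping

1. Set $c(z)\leftarrow B$ and $n(z)\leftarrow0$ for all $z$.
2. For $t=1,2,\dots$:
   1. Execute $a_t=\arg\max_aQ[c](s_t,a)$.
   2. Store the sample if it is among the first $2^J$ samples of $z_t$.
   3. If $z_t$ has now been executed exactly $2^j$ times, with $0\le j\le J$, set $n(z_t)\leftarrow2^j$.
   4. While some pair is overvalued, take the first such pair $z$ and **update** it: set $c(z)\leftarrow\varepsilon_1\lceil G_{z,n(z)}(V[c])/\varepsilon_1\rceil$ and recompute $Q[c]$.

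We write $c_t,n_t,Q_t,V_t$ for the variables just before the $t$th action. At that moment no pair is overvalued.

## 3. PAC-MDP Analysis

We first prove a general theorem that converts a bound on Bellman residuals into a bound on mistakes. We then apply it to Delayed Capping.

### 3.1 General Framework

An algorithm is *greedy* if it maintains values $Q_t(z)\in[0,B]$ and acts by $\pi_t(s)=\arg\max_aQ_t(s,a)$, with ties broken in a fixed order. Let $V_t(s)=\max_aQ_t(s,a)$. The *excess residual* at time $t$ is

$$e_t=\left[Q_t(z_t)-\mathcal T_{z_t}V_t-\frac{\varepsilon}{8H}-\frac{\varepsilon\,\sigma^2(z_t)}{16B^2}-\frac{\gamma\,\mathrm{Var}_{z_t}(V_t-V^*)}{4B}\right]_+.\tag{6}$$

The three subtracted terms are errors that the agent can afford on every step. For the middle one, this rests on the following lemma.

**Lemma 5** *Let $\Phi(s)=3BV^*(s)-V^*(s)^2$. Then $0\le\Phi\le2B^2$, and $\sigma^2(z)\le\Phi(s)-\gamma P_z\Phi$ for every $z=(s,a)$.*

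**Proof** Since $r+2\gamma V^*(s')\le3B$, we have $\mathbf E_z(r+\gamma V^*(s'))^2\le3B\,\mathbf E_zr+\gamma P_z\big((V^*)^2\big)$. Substituting $\mathbf E_zr=Q^*(z)-\gamma P_zV^*$ gives

$$\sigma^2(z)\le3BQ^*(z)-Q^*(z)^2-\gamma P_z\Phi.$$

The function $3Bx-x^2$ increases from $0$ to $2B^2$ on $[0,B]$, and $Q^*(z)\le V^*(s)$. ■

The next result takes the place of Theorem 10 of Strehl et al. (2009). It charges a step by the size of its excess residual, where the earlier theorem charges every visit to an unknown pair equally.

**Theorem 6** *Consider a greedy algorithm, and let $I_t$ be the indicator of $Q_{t+1}\ne Q_t$. Suppose that, for a constant $\zeta$ and with probability at least $1-\delta$,*

1. *$V_t\ge V^*$ for all $t$ (optimism), and*
2. *$\sum_t\big(\min\{e_t,B\}+BI_t\big)\le\zeta$ (total excess).*

*Then, with probability at least $1-2\delta$, the sample complexity is at most*

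$$\frac{48H}{\varepsilon}\left(\zeta+B\ln\frac2\delta\right).$$

*The same bound holds when mistakes are defined by $V^{\pi_t}$.*

**Proof** Let $g_t=V^*(s_t)-Q^*(z_t)\ge0$, and let $\rho_t\in[0,B]$ be either $V^*(s_t)-V^{\mathcal A_t}(s_t)$ or $V^*(s_t)-V^{\pi_t}(s_t)$. In both cases

$$\rho_t\le g_t+\mathbf E_t[\gamma\rho_{t+1}+BI_t].\tag{7}$$

In the first case this is an identity without the term $BI_t$. In the second, that term covers a change of policy.

Let $D_t=[V_t-V^*]_+$ and $h(x)=x+x^2/(2B)$. On $[0,B]$, the slope of $h$ lies in $[1,2]$, and $h(\gamma x)\le\gamma h(x)\le3B/2$. Also $P_z\,h(D_t)=h(P_zD_t)+\mathrm{Var}_z(D_t)/(2B)$.

Suppose $V_t\ge V^*$, and write $z=z_t$ and $w=e_t+\varepsilon/(8H)+\varepsilon\sigma^2(z)/(16B^2)$. Since $Q_t(z)=V_t(s_t)$, Equation 6 gives

$$D_t(s_t)+g_t=Q_t(z)-Q^*(z)\le\gamma P_zD_t+\frac{\gamma\mathrm{Var}_z(D_t)}{4B}+w.$$

The left side and $\gamma P_zD_t$ both lie in $[0,B]$. Applying $h$, we get

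$$h(D_t(s_t))+g_t\le h(\gamma P_zD_t)+\frac{\gamma\mathrm{Var}_z(D_t)}{2B}+2w\le\gamma P_z\,h(D_t)+2w.\tag{8}$$

Define

$$\Psi_t=\rho_t+h(D_t(s_t))-\frac{\varepsilon\,\Phi(s_t)}{8B^2}-\frac\varepsilon4.$$

Then $\rho_t-\varepsilon/2\le\Psi_t\le5B/2$. Replacing $D_t$ by $D_{t+1}$ changes $h$ by at most $3BI_t/2$. Hence (7), (8) and Lemma 5 show that, whenever $V_t\ge V^*$,

$$\Psi_t\le2e_t+\mathbf E_t\left[\tfrac52BI_t+\gamma\Psi_{t+1}\right].\tag{9}$$

Let $y_t=\min\{e_t,B\}$ if $V_t\ge V^*$, and $y_t=B$ otherwise. Put $v_t=[\Psi_t]_+/(6B)$ and $x_t=(y_t+BI_t)/(2B)$, both in $[0,1]$. On every history,

$$v_t\le\mathbf E_t[x_t+\gamma v_{t+1}].$$

This is trivial if $y_t=B$, and follows from (9) otherwise. Multiplying by $2-\gamma=1+1/H$ and using $\gamma(2-\gamma)\le1$ gives $v_t+v_t/H\le\mathbf E_t[2x_t+v_{t+1}]$. Since $3(1-e^{-2x})\ge2x$ on $[0,1]$,

$$\mathbf E_t\big[(4-v_{t+1})e^{-2x_t}\big]\le\mathbf E_t[4-v_{t+1}-2x_t]\le4-v_t-\frac{v_t}H\le(4-v_t)e^{-v_t/(4H)}.$$

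Therefore

$$Z_t=(4-v_t)\exp\sum_{i<t}\left(\frac{v_i}{4H}-2x_i\right)$$

is a nonnegative supermartingale with $Z_1\le4$. By the maximal inequality, $\sup_tZ_t\le4/\delta$ with probability at least $1-\delta$. If the two conditions also hold, then $\sum_tx_t\le\zeta/(2B)$, and so $\sum_tv_t\le4H(\zeta/B+\ln(2/\delta))$. Every mistake has $v_t>\varepsilon/(12B)$, which gives the claim. ■

### 3.2 Analysis of Delayed Capping

#### 3.2.1 Computational Complexity

By (5) and Proposition 4(a), an update lowers a cap by at least $\varepsilon_1$. Caps are nonnegative, so a run contains at most $SAB/\varepsilon_1=W$ updates. Each requires $k_0SA$ evaluations of the heuristic and one pass over at most $SA2^J$ stored samples. These quantities are polynomial in $S,A,H,1/\varepsilon$ and $\ln(1/\delta)$. The algorithm is therefore efficient whenever the heuristic can be evaluated in polynomial time, as it can for tables and explicit models.

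#### 3.2.2 Sample Complexity

**Theorem 7** *Run Delayed Capping on any finite MDP with $V^*\le B$, using any admissible heuristic. With probability at least $1-\delta$, its sample complexity is*

$$O\left(\frac{\max\{N,1\}\,HB^2}{\varepsilon^2}\left(\Lambda\ln\frac1\delta+\Lambda^3\Big(1+\sqrt{\varepsilon H/B}\Big)\right)\right),$$

*where the implied constant is absolute. The same bound holds when mistakes are defined by $V^{\pi_t}$.*

The difficulty is that $V_t$ depends on the samples used to back it up, and a union bound over all value functions would cost a factor of $S$. We avoid this in two steps. Lemma 9 shows that at most $2N$ caps ever move. Lemma 10 then controls the total error along every possible sequence of such caps. We begin with a fixed value function.

**Lemma 8** *For fixed $z$, $n\ge1$ and $V\in[0,B]^{\mathcal S}$, we have $\Pr(G_{z,n}(V)<\mathcal T_zV)\le e^{-L}$.*

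**Proof** If $n<4L$, then $G_{z,n}(V)\ge1/\lambda\ge\mathcal T_zV$. Otherwise let $X=\lambda(r+\gamma V(s')-\mathcal T_zV)$, which has mean zero and satisfies $|X|\le2B\lambda<\ln2$. The function $x\mapsto\exp(-(e^x-1)/2)$ is concave for $x\le\ln2$, so $\mathbf E_z\exp(-(e^X-1)/2)\le1$. By independence and Markov's inequality, $\hat{\mathbf E}_{z,n}e^X\ge1-2L/n$ with probability at least $1-e^{-L}$. The claim follows from $\ln(1-2L/n)\ge-4L/n$. ■

**Event A1** *$G_{z,2^j}(V^*)\ge Q^*(z)$ for all $z$ and all $0\le j\le J$.*

By Lemma 8, A1 fails with probability at most $SA(J+1)e^{-L}\le\delta/6$. When it holds, we have three facts.

- **(F1)** Throughout the run, $c\ge Q^*$ and $V[c]\ge V^*$. This follows by induction over updates: $c\ge Q^*$ gives $V[c]\ge V^*$ by Proposition 4(c), and the next cap is then at least $G_{z,n}(V^*)\ge Q^*(z)$.
- **(F2)** No pruned pair is executed, because $F_{z_t}(B\mathbf 1)\ge Q_t(z_t)=V_t(s_t)\ge V^*(s_t)$.
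- **(F3)** Throughout the run, every accurate pair satisfies $Q[c](z)\le\mathcal T_zV[c]+2\varepsilon_1$. This follows from Proposition 4(a), (F1) and Definition 2.

An accurate pair may still be updated, since its own samples have influenced the trajectory and hence $V[c]$. Each such update also changes the values and could provoke others. The next lemma shows that this process dies out.

**Event A2** *At most $2N$ distinct pairs are ever updated.*

**Lemma 9** *The probability that A1 holds and A2 fails is at most $\delta/6$.*

**Proof** Let $q=2N+1$. A *script* consists of distinct pairs $z^1,\dots,z^q$ and nondecreasing maps

$$\nu_i:\{1,\dots,W\}\to\{0,1,2,4,\dots,2^J\},\qquad i=1,\dots,q,$$

whose first nonzero positions exist and satisfy $u_1<\dots<u_q$. Each map is determined by the first position, if any, at which it reaches each of the $J+1$ levels. There are therefore at most $K^q$ scripts.

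A script can be *replayed* from the tapes alone. Start with $c\equiv B$. At position $u=1,\dots,W$, apply test (5) to the pairs $z^i$ with sample sizes $\nu_i(u)$. Update the first overvalued one in the algorithm's fixed order, if there is one. Let $V^{(i)}$ be the function $V[c]$ just before position $u_i$, and let

$$E_i=\left\{G_{z^i,\nu_i(u_i)}(V^{(i)})<\mathcal T_{z^i}V^{(i)}\right\}.$$

For a fixed script, $V^{(i)}$ depends only on the tapes of $z^1,\dots,z^{i-1}$. So do the events $E_1,\dots,E_{i-1}$. Given those tapes, Lemma 8 bounds the probability of $E_i$ by $e^{-L}$.

Call a script *unlucky* if at least $N+1$ of its pairs are accurate and $E_i$ holds for every accurate $z^i$. Accuracy is not random, so a fixed script is unlucky with probability at most $e^{-L(N+1)}$. The probability that some script is unlucky is at most

$$K^{2N+1}e^{-L(N+1)}\le(K^2e^{-L})^{N+1}\le\delta/6.$$

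Now suppose that A1 holds and the actual run updates at least $q$ pairs. Number its updates consecutively. Let $z^1,\dots,z^q$ be the first $q$ distinct pairs updated, with first updates $u_1<\dots<u_q$. Set $\nu_i(u)=0$ for $u<u_i$. For $u_i\le u\le u_q$, let $\nu_i(u)$ be the value of $n(z^i)$ at update $u$, and keep $\nu_i$ constant afterwards.

By induction, replaying this script reproduces updates $1,\dots,u_q$. Indeed, the pair actually updated at position $u$ is some $z^i$ with $u_i\le u$. It is the first overvalued pair among all pairs, and hence the first among those the replay considers.

Every $z^i$ has been executed, so by (F2) at least $N+1$ of them are accurate. For each of these, (5) and (F3) imply $E_i$. The script is therefore unlucky. ■

It remains to control the residuals of the misleading pairs.

**Lemma 10** *There is an event A3, of probability at least $1-\delta/6$, with the following property. If A2 and A3 hold, then for each $n\in\{1,2,4,\dots,2^J\}$ there are numbers $\xi_z(n)\ge0$, $z\in\mathcal N$, such that*

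$$n\sum_{z\in\mathcal N}\xi_z(n)\le N\kappa,$$

*and $e_t\le[\xi_z(n)-\varepsilon_1]_+$ whenever $z_t=z\in\mathcal N$ and $n_t(z)=n$.*

**Proof** We may assume $N\ge1$.

*Step 1: a moment bound.* Let $X$ be a fixed function of a sample of $z$, with $\mathbf E_zX=0$, and let $\theta>0$ satisfy $\theta|X|\le1/2$. Define

$$d_{z,n}(X,\theta)=\left[\frac1\theta\ln\hat{\mathbf E}_{z,n}e^{\theta X}-3\theta\,\mathbf E_zX^2\right]_+.$$

For $|x|\le1/2$ we have $\exp(e^x-1)\le1+x+3x^2$. Together with $y^n\le e^{n(y-1)}$, this gives

$$\mathbf E\big(\hat{\mathbf E}_{z,n}e^{\theta X}\big)^n\le\exp(3n\theta^2\mathbf E_zX^2).$$

Consequently, for any fixed finite family $\mathcal X$ of such functions,

$$\mathbf E\exp\Big(n\theta\max_{X\in\mathcal X}d_{z,n}(X,\theta)\Big)\le1+|\mathcal X|.\tag{10}$$

*Step 2: rounding the caps.* For $0\le i\le p$, let

$$\Delta_i=2^i\varepsilon_1,\qquad \theta_i=\frac{2^{p-i}}{24B},\qquad \ell_i=\frac{2NB}{\Delta_i}.$$

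Note that $B$ is a multiple of each $\Delta_i$ and that $\Delta_p^2=B\varepsilon_1$. A cap vector has *level $i$* if its entries are multiples of $\Delta_i$. Let $c^{(i)}$ be $c$ rounded up to level $i$. For a vector $c$ of level $i$, define

$$f_{i,c}=\begin{cases}V[c]-V[c^{(i+1)}],&i<p,\\ V[c]-V^*,&i=p,\end{cases}
\qquad X_{z,i,c}=\gamma\big(f_{i,c}(s')-P_zf_{i,c}\big).$$

By Proposition 4(b), $f_{i,c}$ takes values in $[-\Delta_i,0]$ when $i<p$. Also $|f_{p,c}|\le B$. Hence $\theta_i|X_{z,i,c}|\le1/2$ at every level. Finally, let $X_z^*=r+\gamma V^*(s')-Q^*(z)$, for which $2\lambda|X^*_z|\le1/2$.

An *$i$-path* is a sequence of $\ell_i+1$ vectors of level $i$ that starts at $B\mathbf 1$, in which each step either changes nothing or lowers one coordinate by $\Delta_i$. There are at most $(SA+1)^{\ell_i}$ such paths.

*Step 3: the event.* Let A3 be the event that, for every $n\in\{1,2,4,\dots,2^J\}$,

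$$2\lambda n\sum_{z\in\mathcal N}d_{z,n}(X^*_z,2\lambda)\le2NL,\tag{11}$$

and, for every $i$ and every $i$-path $\Pi$,

$$\theta_in\sum_{z\in\mathcal N}\max_{c\in\Pi}d_{z,n}(X_{z,i,c},\theta_i)\le2NL+\ell_i\ln(SA+1).\tag{12}$$

For a fixed path, the summands in (12) are independent, because they use different tapes. By (10), the exponential of the left side has mean at most $(\ell_i+2)^N\le(2W+2)^N\le e^{NL}$. Markov's inequality and a union bound over paths show that, for given $n$ and $i$, (12) fails with probability at most $e^{-L}$. The same argument applies to (11). Thus A3 fails with probability at most $(p+2)(J+1)e^{-L}\le K^2e^{-L}=\delta/6$. Observe that the cost of describing the path is paid once for the whole sum over $\mathcal N$.

Under A2, caps decrease in at most $2N$ coordinates, so all the vectors $c_t^{(i)}$, $t\ge1$, lie on a single $i$-path $\Pi_i$. Set

$$\xi_z(n)=\frac{4L}{\lambda n}+d_{z,n}(X_z^*,2\lambda)+\sum_{i=0}^p\max_{c\in\Pi_i}d_{z,n}(X_{z,i,c},\theta_i).$$

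We have $\sum_i1/\theta_i\le48B\le1/(2\lambda)$ and $\ell_i/\theta_i=48NB2^p$. Equations 11 and 12 therefore give

$$n\sum_{z\in\mathcal N}\xi_z(n)\le\frac{4NL}\lambda+\frac{NL}\lambda+\frac{NL}\lambda+48(p+1)NB2^p\ln(SA+1)=N\kappa.$$

*Step 4: the residual.* Suppose $z_t=z\in\mathcal N$ and $n_t(z)=n$. Write $X_i$ for $X_{z,i,c_t^{(i)}}$. Since $c_t^{(0)}=c_t$, the rounded value functions telescope:

$$r+\gamma V_t(s')-\mathcal T_zV_t=X_z^*+\sum_{i=0}^pX_i.$$

Because $1/2+\sum_i\lambda/\theta_i\le1$, Hölder's inequality gives

$$\frac1\lambda\ln\hat{\mathbf E}_{z,n}e^{\lambda(X_z^*+\sum_iX_i)}\le\frac1{2\lambda}\ln\hat{\mathbf E}_{z,n}e^{2\lambda X^*_z}+\sum_{i=0}^p\frac1{\theta_i}\ln\hat{\mathbf E}_{z,n}e^{\theta_iX_i}.$$

The pair $z$ is not overvalued at time $t$, so

$$Q_t(z)-\mathcal T_zV_t\le2\varepsilon_1+\xi_z(n)+6\lambda\sigma^2(z)+3\sum_{i=0}^p\theta_i\mathbf E_zX_i^2.\tag{13}$$

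Here $6\lambda=\varepsilon/(16B^2)$. The levels $i<p$ contribute at most

$$\sum_{i<p}\frac{3\theta_i\Delta_i^2}4\le\frac{\Delta_p^2}{32B}=\frac{\varepsilon_1}{32}.$$

At level $p$, the function $V[c_t^{(p)}]-V^*$ differs from $V_t-V^*$ by a function with values in $[0,\Delta_p]$. Therefore

$$3\theta_p\mathbf E_zX_p^2\le\frac{\gamma^2}{8B}\left(2\mathrm{Var}_z(V_t-V^*)+\frac{\Delta_p^2}2\right)\le\frac{\gamma\mathrm{Var}_z(V_t-V^*)}{4B}+\frac{\varepsilon_1}{16}.$$

Insert these bounds into (13) and compare with (6). Since $\varepsilon/(8H)\ge4\varepsilon_1$, we obtain $e_t\le[\xi_z(n)-\varepsilon_1]_+$. ■

**Proof** (of Theorem 7) Events A1, A2 and A3 hold together with probability at least $1-\delta/2$. We check that they imply the conditions of Theorem 6. Optimism is (F1).

By (F2), each executed pair is accurate or misleading. By (F3), $e_t=0$ whenever $z_t$ is accurate. For a misleading pair there are three cases.

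- It is executed at most once with $n_t(z)=0$. These steps contribute at most $NB$ in total to $\sum_t\min\{e_t,B\}$.
- For each $n=2^j$ with $j<J$, it is executed at most $n$ times with $n_t(z)=n$. By Lemma 10, these steps contribute at most $JN\kappa$ in total.
- For $n=2^J$, Lemma 10 and the choice of $J$ give $\xi_z(n)\le SA\kappa/2^J\le\varepsilon_1$, so $e_t=0$.

Next, suppose an update occurs during timestep $t$. No pair was overvalued before the action. So $n(z_t)$ must just have changed, and the first pair updated must be $z_t$. By A2, this happens on at most $2N(J+1)$ timesteps.

Condition 2 thus holds with $\zeta=N(J\kappa+(2J+3)B)$. Apply Theorem 6 with $\delta/2$ in place of $\delta$. Its bound is $O(\max\{N,1\}HJ\kappa/\varepsilon)$, and by (4),

$$\kappa=O\left(\frac{B^2}\varepsilon\left(\ln\frac1\delta+\Lambda^2+\Lambda^2\sqrt{\varepsilon H/B}\right)\right).$$

The theorem follows. ■

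## 4. A Lower Bound

We now show that each error of the heuristic has the price given in (3), even when the heuristic is a table. Like the constructions of Strehl et al. (2009) and Lattimore and Hutter (2012), ours embeds many bandit problems in one MDP. Here only a few of them differ from what the heuristic predicts, and the agent must find out which.

**Theorem 11** *There is an absolute constant $C>0$ with the following property. Let $\gamma\ge1/2$, $1\le B\le H$, $0<\varepsilon\le B/4096$, $N\ge2$ and $S\ge24N$. For every algorithm there are an MDP with $S$ states and two actions, and a table $U$ with $Q^*\le U\le B$ and at most $N$ misleading pairs, such that with probability at least $1/5$ the sample complexity is at least*

$$C\,\frac{NHB^2}{\varepsilon^2}\ln\frac SN.$$

To build the MDPs, let

$$m=\lfloor N/2\rfloor,\qquad k=\lfloor S/(3m)\rfloor\ge16,\qquad \alpha=\frac{512\varepsilon}B\le\frac18,\qquad \tau=\frac{\varepsilon}{128BH^2}.$$

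Arrange $mk$ components in a ring and divide them into $m$ groups of $k$. Component $i$ has three states, $d_i$, $+_i$ and $-_i$. Any remaining states are absorbing, have reward zero and are never reached. The agent starts at $d_1$.

- At $d_i$, both actions give reward 0 and remain at $d_i$ with probability $\gamma$. Otherwise the agent moves to $+_i$ or $-_i$. Given that it moves, the *safe* action leads to $+_i$ with probability $1/2$. The *risky* action does so with probability $1/2+\alpha$ if the component is *good*, and $1/2-\alpha$ if it is *bad*.
- Both actions give reward $B/H$ at $+_i$ and reward 0 at $-_i$. From either state the agent moves to the next decision state on the ring with probability $\tau$, and otherwise stays where it is.

Our family consists of the MDPs with exactly one bad component in each group. All of them use the same table $U$, namely the optimal action-value function of the MDP in which every component is good.

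**Lemma 12** *In every MDP of the family, $Q^*\le U\le B$ and at most $N$ pairs are misleading. At each $d_i$, the suboptimal action $a$ satisfies $V^*(d_i)-Q^*(d_i,a)\ge\alpha B/(4H)$. It is the safe action in a good component and the risky action in a bad one.*

**Proof** Whichever components are bad,

$$V^*(+_i)-V^*(-_i)=\frac{B/H}{1-\gamma+\gamma\tau}\ge\frac B2.$$

The two action values at $d_i$ differ by $\gamma(1-\gamma)\alpha$ times this quantity, which proves the statements about the suboptimal action.

Rewards are at most $B/H$, so $U\le B$. Let $V_U(s)=\max_aU(s,a)$. Making a component bad can only lower $\mathcal T_zV_U$, so $\mathcal T_zV_U\le U(z)$ for all $z$. It follows that $V^*\le V_U$ and $Q^*\le U$.

Let $x$ be the maximum of $U(z)-Q^*(z)$ over the pairs whose state is not the decision state of a bad component. Such a pair has unchanged dynamics and enters a bad decision state with probability at most $\tau$. Hence $x\le\gamma x+\tau B$, that is, $x\le\varepsilon/(128H)$. Only the remaining $2m\le N$ pairs can be misleading. ■

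A *stay* is a maximal run of consecutive timesteps at a decision state. The observations during a stay are always the same, so the history at its start determines the sequence of actions the algorithm will take for as long as the stay lasts. We call this sequence its *plan*. Let $b=\lceil H/16\rceil$. A stay is *poor* if at least half of the first $b$ planned actions are suboptimal, and *long* if it lasts at least $b$ steps.

**Lemma 13** *Given the history at its start, a stay is long with probability at least $15/16$. A stay that is both long and poor contains at least $H/64$ mistakes.*

**Proof** The first probability is $\gamma^{b-1}\ge1-(b-1)/H\ge15/16$.

Suppose $w\ge b/2$ of the first $b$ planned actions are suboptimal. At each of the first $\lceil w/2\rceil$ of them, more than $w/2\ge H/64$ remain, counting the current one. An action planned $j<b$ steps ahead is executed with probability $\gamma^j$ and discounted by $\gamma^j$, and $\gamma^{2j}\ge1/2$. Since

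$$V^*(s_t)-V^{\mathcal A_t}(s_t)=\mathbf E_t\sum_{j\ge0}\gamma^j\big(V^*(s_{t+j})-Q^*(z_{t+j})\big),$$

Lemma 12 shows that the loss at each of these steps exceeds $\frac H{64}\cdot\frac12\cdot\frac{\alpha B}{4H}=\varepsilon$. ■

**Proof** (of Theorem 11) Choose the bad component of each group uniformly and independently. Consider the first $R=\lfloor\ln k/(64\alpha^2)\rfloor\ge1$ laps of the ring, during which each component has exactly $R$ stays. Call a stay *cautious* if at least half of its first $b$ planned actions are safe.

Fix one group, and condition on the bad components of the others. Let $\mathbf P_i$ be the law of these laps when component $i$ of the group is bad, and $\mathbf P_0$ their law when the group has no bad component. The two laws differ only in the outcomes of at most $R$ departures from $d_i$. By the chain rule,

$$\mathrm{KL}(\mathbf P_i\|\mathbf P_0)\le R\cdot2\alpha\ln\frac{1+2\alpha}{1-2\alpha}\le16R\alpha^2\le\frac{\ln k}4.$$

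Let $E_i$ be the event that $i$ is the only component of the group with at least $R/2$ cautious stays. These events are disjoint, so the average of $\mathbf P_0(E_i)$ is at most $1/k$. Let $\beta$ be the average of $\mathbf P_i(E_i)$. Data processing and convexity of relative entropy give Fano's inequality in the form $\beta\ln k-\ln2\le(\ln k)/4$. Since $k\ge16$, we get $\beta\le1/2$.

If $i$ is bad and $E_i$ fails, then either more than $R/2$ stays at $i$ are not cautious, or some good component of the group has at least $R/2$ cautious stays. In both cases the group has at least $R/2$ poor stays. The expected number of groups with that many poor stays is thus at least $m/2$. As this number never exceeds $m$, it is at least $m/4$ with probability at least $1/3$. Hence some fixed MDP of the family has at least $M=\lceil mR/8\rceil$ poor stays with probability at least $1/3$.

Whether a stay is poor is determined at its start. By Lemma 13, the expected number of stays that are not long, among the first $M$ poor ones, is at most $M/16$. By Markov's inequality it reaches $M/2$ with probability at most $1/8$. So with probability at least $1/3-1/8>1/5$, the number of mistakes is at least

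$$\frac M2\cdot\frac H{64}\ge\frac{mRH}{1024}.$$

The theorem follows from $m\ge N/3$, $R\ge\ln k/(128\alpha^2)$ and $k\ge\sqrt{S/N}$. ■

## 5. Conclusion

The cost of exploring with an admissible heuristic is governed by the number of its errors. For $\varepsilon\le V_{\max}(1-\gamma)$, each error costs $\tilde\Theta(V_{\max}^2/(\varepsilon^2(1-\gamma)))$ mistakes in the worst case, and the size of the MDP matters only logarithmically. The upper bound holds for optimistic simulators as well as for value tables.

Two questions remain. One is whether the factor $\sqrt{\varepsilon H/B}$ can be removed at coarse accuracies for general heuristics. The other is the exact logarithmic dependence, which is cubic in our upper bound and linear in our lower bound.
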